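# The Minimal Cost of Testing a Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random testing set gives an error estimate that is unbiased given the fitted model. We find the smallest cost at which any procedure, whether or not it splits the data, can give this guarantee. The cost is measured by the criterion behind Joseph's $\sqrt p:1$ rule. For $N$ rows, $p$ parameters and normal errors, that rule costs $4\sqrt p/N$. We prove that the minimax cost is $\{K_p+o(1)\}N^{-4/3}$, where $K_p$ solves an explicit variational problem and is about $9.35\,p^{2/3}$ for large $p$. For general errors we find the exact cost at order $1/N$, which is determined by their skewness. Both lower bounds are matched by leaving out a single row and concealing which row it is.

## 1 Introduction

A model is usually delivered together with an estimate of its prediction error. If that estimate comes from a random testing set, its expectation given the fitted model equals the error of that very model, whatever the distribution of the data. The guarantee has a cost, because the testing rows do not improve the fit and the training rows do not improve the estimate.

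Most work on this cost asks how large the testing set should be. Picard and Berk (1990), Afendras and Markatou (2019) and Dubbs (2021, 2025) answer the question under several criteria. Joseph (2022) proposed minimizing the second moment of the testing error, which accounts for both the fit and the estimate. He obtained the ratio $\sqrt p:1$ for linear regression with $p$ parameters.

Splitting is not the only option. Cross-validation uses every row, but it tracks an average error rather than the error of the model in hand (Bates et al., 2024). Pan et al. (2025) address this difference with a random effects model. Adding noise can divide information more efficiently than dividing rows (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025), and it yields unbiased estimates of prediction error (Tian, 2020; Oliveira et al., 2024). The exact guarantees of those constructions rely on a parametric model, typically normal errors with known variance. Shah and Li (2026) determine the cost of exact unbiasedness for a different, unconditional target. To our knowledge, the least cost of the guarantee given by a testing set has not been determined.

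This article determines it under Joseph's criterion. Section 2 gives sharp lower bounds over all procedures that keep the guarantee. Section 3 describes a procedure that matches them and keeps the guarantee exactly, for every distribution. The proofs are in the Appendix.

## 2 Minimal Cost

### 2.1 Mathematical Formulation

Let $(x_i,y_i)$, $i=1,\ldots,N$, be independent draws from $P$, and let $f_i=f(x_i)\in\mathbb R^p$ be the features. The generalization error of a coefficient vector $b$ is $R_P(b)=E_P(y-f'b)^2$.

A *procedure* is any measurable function of the data and an independent random seed that returns a coefficient vector $B$ and a number $T$. We call it *valid* for a family of distributions if
$$E_P(T\mid B)=R_P(B)\quad\text{almost surely}\tag{1}$$
for each $P$ in the family. A random split, with $T$ the testing error, is valid for all distributions, whichever ratio and fitting method are used. A split that looks at the data, such as SPlit (Joseph and Vakayil, 2022), is not guaranteed to be valid.

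Joseph's criterion is $E(T^2)$. Some requirement like (1) is needed, since otherwise one could report $T=0$. Under (1),
$$E(T^2)=E\{R_P(B)^2\}+E\{T-R_P(B)\}^2,\tag{2}$$
so the criterion is small only if the model is good and its error is estimated accurately.

We keep $p$ fixed and let $N\to\infty$. The asymptotic results use two conditions.

* **(C1)** The vector $f$ is bounded, and there are $C,\alpha>0$ such that $P(|u'f|\le t)\le Ct^\alpha$ for all unit vectors $u$ and all $t>0$.
* **(C2)** The response has moments of all orders, and $\min_bR_P(b)>0$.

Condition (C1) covers the intercept-only model. It also covers linearly independent polynomial features of predictors that have a bounded density on a bounded set. Put
$$\Sigma=E(ff'),\qquad \beta=\Sigma^{-1}E(fy),\qquad \epsilon=y-f'\beta,\qquad\sigma^2=E(\epsilon^2).$$
Then $R_P(b)=\sigma^2+(b-\beta)'\Sigma(b-\beta)$, even if the linear model is wrong.

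### 2.2 Linear Regression with Normal Errors

Suppose that $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$. For least squares and a random testing fraction $\gamma$, Joseph (2022) finds that $E(T^2)/\sigma^4$ is, to first order,
$$1+\frac{2p}{N(1-\gamma)}+\frac{2}{N\gamma}.$$
At the ratio $\sqrt p:1$ this equals
$$1+\frac{2(p+1)}N+\frac{4\sqrt p}{N}.\tag{3}$$
The first two terms are the value given by leave-one-out cross-validation, which need not satisfy (1); see (17) below. We therefore call the rest the *cost* of validity.

Call a probability density $q$ on $\mathbb R^p$ *regular* if

* it is positive and three times continuously differentiable;
* it has mean zero and moments of all orders; and
* its partial derivatives up to order three are bounded in absolute value by $C_q(1+|w|)^{C_q}q(w)$ for some $C_q>0$.

Centered nonsingular normal densities are regular. With $\Delta$ denoting the Laplacian, define
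$$\Phi(q)=2\int|w|^2q(w)\,dw+\int\frac{\{\Delta q(w)\}^2}{q(w)}\,dw,\qquad K_p=\inf_{q\text{ regular}}\Phi(q).$$

**Proposition 1.** *Fix a distribution of the features that satisfies (C1). Taking the infimum over all procedures that are valid for the normal linear models with $\beta\in\mathbb R^p$ and $\sigma>0$,*
$$\inf\ \sup_{\beta,\sigma}\frac{E(T^2)}{\sigma^4}=1+\frac{2(p+1)}N+\frac{K_p+o(1)}{N^{4/3}}.\tag{4}$$
*For every regular $q$, the upper bound holds with $\Phi(q)$ in place of $K_p$ for a procedure that does not use the distribution of the features and is valid for all distributions.*

This is our main result. The whole term $4\sqrt p/N$ in (3) can be removed, but a term of order $N^{-4/3}$ must remain. The lower bound allows a procedure to exploit normality and to know the distribution of the features. The upper bound shows that neither helps at this order.

The next result shows that $K_p$ is positive and describes its growth.

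**Proposition 2.** *For every $p$, $(3p-1)^{2/3}\le K_p\le 3\cdot2^{1/3}p$. Moreover,*
$$\lim_{p\to\infty}K_p/p^{2/3}=4z_1=9.352\ldots,$$
*where $-z_1$ is the largest zero of the Airy function $\mathrm{Ai}$.*

The value $3\cdot 2^{1/3}p$ is what the best spherical normal $q$ gives. In Section 3, $q$ will be the density of noise added to the fit. For large $p$, therefore, noise shaped like the sampling distribution of least squares is far from optimal.

### 2.3 General Errors

We now drop normality, constant variance and correctness of the model. Define
$$\kappa=E(\epsilon^2f'\Sigma^{-1}f),\qquad v=\mathrm{var}(\epsilon^2),\qquad c=\Sigma^{-1/2}E(f\epsilon^3),$$
and
$$\mathcal C(P)=2\sigma^2\kappa+v+2\sqrt{2\sigma^2}\,|c|.\tag{5}$$
Let $\mathcal U_\delta(P)$ be the set of distributions $Q\ll P$ with $|dQ/dP-1|\le\delta$.

**Proposition 3.** *Let $P$ satisfy (C1) and (C2), and let $0<\delta\le1/2$.*

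*(a) Every sequence of procedures that are valid for $\mathcal U_\delta(P)$ satisfies*
$$\liminf_{N\to\infty}\ \sup_{Q\in\mathcal U_\delta(P)}N\{E_Q(T^2)-\sigma_Q^4\}\ge\mathcal C(P).$$

*(b) There is a sequence of procedures, not depending on $P$ and valid for all distributions, such that $N\{E_Q(T^2)-\sigma_Q^4\}\le\mathcal C(Q)+o(1)$ uniformly in $Q\in\mathcal U_\delta(P)$.*

The supremum of $\mathcal C$ over $\mathcal U_\delta(P)$ tends to $\mathcal C(P)$ as $\delta\to0$. Thus (5) is the exact local minimax constant.

For comparison, (2) and the expansion (9) below show that a random split with least squares has the limit $2\sigma^2\kappa/(1-\gamma)+v/\gamma$. The infimum over $\gamma$ is (5) with $\sqrt{\kappa v}$ in place of $|c|$.

Suppose that the model has an intercept and that $\epsilon$ is independent of $x$. Then $\kappa=p\sigma^2$ and $|c|=|E(\epsilon^3)|$. In units of $\sigma^4/N$, the costs are

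| Procedure | Cost |
|---|---|
| Best random split | $2\sqrt2\,\sqrt{p\,(\text{kurtosis}-1)}$ |
| Best valid procedure | $2\sqrt2\,\lvert\text{skewness}\rvert$ |

The unavoidable cost does not grow with the number of parameters. Pearson's inequality states that $\text{skewness}^2\le\text{kurtosis}-1$, with equality for two-valued errors. Random splitting therefore costs at least $\sqrt p$ times the minimum. It is optimal to first order when $p=1$ and the response is binary.

Skewness enters for a simple reason. Efficient estimates of $\beta$ and $\sigma^2$ have a covariance proportional to $c$, whereas (1) forces the errors of $B$ and $T$ to be uncorrelated. Extra variability must be added to both in order to cancel this covariance.

## 3 An Optimal Strategy

The following procedure tests on one row and conceals its identity. It uses a positive density $q$.

1. Set aside the first $\lceil\sqrt N\rceil$ rows as a pilot sample, and use them to choose a positive definite matrix $A$. Label the other rows $1,\ldots,n$.
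2. For each $i\le n$, compute the least squares fit $\hat\beta_{-i}$ from these $n$ rows with row $i$ removed. Take the solution of minimum norm if it is not unique.
3. Draw $j$ uniformly from $\{1,\ldots,n\}$ and $W$ from $q$, independently of each other and of the data. Report the model $B=\hat\beta_{-j}+AW$.
4. Discard $j$ and $W$, and report
$$T=\sum_{i=1}^n\omega_i(y_i-f_i'B)^2,\qquad \omega_i=\frac{q\{A^{-1}(B-\hat\beta_{-i})\}}{\sum_{l=1}^nq\{A^{-1}(B-\hat\beta_{-l})\}}.\tag{6}$$

**Proposition 4.** *For every $n\ge2$, this procedure is valid for all distributions. It remains valid if $\hat\beta_{-i}$ is any other fit that does not use row $i$.*

The weight $\omega_i$ is the posterior probability that row $i$ was the one left out. Thus (6) is a Rao–Blackwellized testing error, in the spirit of the conditionally unbiased estimates of Cohen and Sackrowitz (1989) and the data carving of Fithian et al. (2014). A hidden leave-one-out index also appears in the generalization bounds of Haghifam et al. (2022).

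It remains to choose $A$ and $q$. Write $a=\Sigma^{-1}E(f\epsilon^3)$ and $\lambda=(2\sigma^2a'\Sigma a)^{1/2}=\sqrt{2\sigma^2}\,|c|$. A tilde denotes the same quantity computed from the empirical distribution of the pilot sample. For Proposition 1, take any regular $q$ and
$$A=N^{-2/3}\tilde\sigma\,\tilde\Sigma^{-1/2}.\tag{7}$$
For Proposition 3, take $q$ standard normal and
$$A=N^{-1/2}\Omega^{1/2},\qquad\Omega=\frac{\tilde a\tilde a'}{\tilde\lambda+\delta_N}+\delta_NI,\qquad\delta_N=\frac1{\log N}.\tag{8}$$
If either formula is undefined or singular, use $A=I$.

The exponent in (4) can be understood informally. Take $\sigma=1$ and $\Sigma=I$. Noise with variance $m/N^2$ in each coordinate adds $2pm/N^2$ to the criterion, just as withholding $m\ll N$ rows would. A testing set of that size has variance of order $1/m$. Under normal errors, the weights in (6) add only order $1/m^2$ to the full-sample variance $2/N$. The two additions balance when $m$ is of order $N^{2/3}$.

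By (2) and Proposition 1, the mean squared error of $T$ under (7) is at most $\{2+o(1)\}\sigma^4/N$. In the limit this is smaller by a factor $\sqrt p+1$ than under the $\sqrt p:1$ split, and the reported model is also more accurate.

## 4 Conclusions

We have determined how far the $\sqrt p:1$ rule can be improved while the error estimate stays unbiased given the fitted model. With normal errors the cost falls from $4\sqrt p/N$ to $K_pN^{-4/3}$, and no further. With skewed errors a cost of order $1/N$ remains. For independent errors and a model with an intercept, that cost does not depend on $p$.

The results have two limitations. First, (1) conditions only on the reported model. It covers later decisions based on $B$, but not decisions based on another look at the training data, which an ordinary testing set would permit. Second, although validity is exact, optimality is asymptotic with $p$ fixed. The limit in Proposition 2 is taken after $N\to\infty$, and the minimal cost when $p$ grows with $N$ remains open.

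## Appendix A: Preliminaries

Write $X=O_*(r_N)$ if, for every $k$, $(E|X|^k)^{1/k}\le C_kr_N$ for all large $N$. By the inequalities of Hölder and Minkowski, such bounds can be multiplied and averaged. The constants will be uniform in the row index. For Proposition 3 they are also uniform over $\mathcal U_{1/2}(P)$, where (C1) and (C2) hold with common constants. A bar denotes an average over rows. By Rosenthal's inequality, a centered average of a polynomial in $(f_i,y_i)$ over $n$ rows is $O_*(n^{-1/2})$.

Let $\hat\Sigma=\overline{ff'}$, and suppose that $\lambda_{\min}(\hat\Sigma)\le t^2\le1$. Then some $u$ in a fixed $t$-net of the unit sphere has $|u'f_i|\le C't$ for at least half of the rows. By (C1), this has probability at most $(3/t)^p2^n(C''t^\alpha)^{n/2}$. For large $n$ and all $t$ below a fixed constant, the bound is at most $t^{\alpha n/8}$. Hence $\hat\Sigma^{-1}=O_*(1)$, and so $\hat\Sigma^{-1}=\Sigma^{-1}+O_*(n^{-1/2})$.

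Put $\psi_i=\Sigma^{-1}f_i\epsilon_i$. It follows that the least squares fit $\hat\beta$ from $n$ rows satisfies
$$\begin{aligned}\hat\beta-\beta&=\bar\psi+O_*(n^{-1}),\\ \hat\beta-\hat\beta_{-i}&=n^{-1}\hat\Sigma^{-1}f_i(y_i-f_i'\hat\beta_{-i})=n^{-1}\psi_i+O_*(n^{-3/2}).\end{aligned}\tag{9}$$

**Lemma.** *Let $W\in\mathbb R^p$ and $H\in\mathbb R$ be square integrable, with*
$$E(He^{\mathrm iu'W})=-|u|^2E(e^{\mathrm iu'W})\quad\text{for all }u\in\mathbb R^p.\tag{10}$$
*Then $2E|W|^2+E(H^2)\ge K_p$.*

*Proof.* Let $\phi$ be the density proportional to $\exp(-\sqrt{1+|w|^2})$. Each of its derivatives is bounded by a multiple of $\phi$. Put $\phi_h(w)=h^{-p}\phi(w/h)$ and $q(w)=E\phi_h(w-W)$. Each derivative of $q$ is then bounded by a multiple of $q$.

Fourier inversion and (10) give $\Delta q(w)=E\{H\phi_h(w-W)\}$. By Cauchy–Schwarz, $\{\Delta q(w)\}^2/q(w)\le E\{H^2\phi_h(w-W)\}$. Therefore
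$$\Phi(q)\le2E|W|^2+E(H^2)+O(h^2).$$

Let $q_L$ be the density proportional to $q(w)\phi(w/L)$. It has all moments, and its derivatives are bounded by multiples of $q_L$. As $L\to\infty$, we have $q_L/q\to1$ boundedly and $\Delta q_L/q_L=\Delta q/q+O(1/L)$ uniformly. Hence $\Phi(q_L)\to\Phi(q)$. Centering $q_L$ makes it regular and does not increase $\Phi$. Thus $K_p\le\Phi(q)$, and we let $h\to0$. $\square$

## Appendix B: Proof of the Lower Bound in Proposition 1

After a linear change of features, assume that $\Sigma=I$. Consider a valid procedure with $\mathcal R=\sup_{\beta,\sigma}E(T^2)/\sigma^4<\infty$.

The $N\times p$ model matrix $F$ has full rank almost surely, by (C1). Let $V=(F'F)^{-1}=\hat\Sigma^{-1}/N$. Let $\hat\beta$ and $s^2$ be the usual estimates from all $N$ rows, and let $e$ be the residual vector divided by $s$. The data are determined by the predictors $X$ and $(e,\hat\beta,s)$, and
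$$\hat\beta=\beta+\sigma V^{1/2}Z,\qquad s=\sigma\tau.$$
Here $Z\sim\mathcal N(0,I)$ and $(N-p)\tau^2\sim\chi^2_{N-p}$. The variables $Z$, $\tau$ and $(X,e)$ are independent, and their laws do not involve $(\beta,\sigma)$.

Define $W=(B-\hat\beta)/s$ and $M=T/s^2$. Then $T/\sigma^2=\tau^2M$ and $(B-\beta)/\sigma=D$, where $D=V^{1/2}Z+\tau W$. By (1) and (2),
$$\begin{gathered}E\{(\tau^2M-1-|D|^2)e^{\mathrm it'D}\}=0\quad\text{for all }t\in\mathbb R^p,\\ E(\tau^4M^2)\le\mathcal R,\qquad E(1+|D|^2)^2\le\mathcal R.\end{gathered}\tag{11}$$

**Step 1: we may assume that $(Z,\tau)$ is independent of $(F,W,M)$.** This is an argument of Hunt–Stein type, with $N$ fixed. Let $\pi_k$ be the prior under which $\log\sigma$ and $\beta$ are independent and uniform on $[-k,k]$ and $[-e^{2k},e^{2k}]^p$. The relations (11) hold after averaging over $\pi_k$.

Condition on $(X,e,Z,\tau)$ and the seed. The total variation distance between the conditional law of $(\hat\beta,s)$ and $\pi_k$ is at most
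$$|\log\tau|/(2k)+\sqrt p\,e^{-k}|V^{1/2}Z|.$$
By dominated convergence, the joint law of $(Z,\tau)$ and (data, seed) is within $o(1)$ of a product law as $k\to\infty$. The same is then true of $(Z,\tau)$ and $(F,W,M)$.

The moment bounds in (11) make the laws of $(Z,\tau,F,W,M)$ tight. Any weak limit has the required independence and leaves the law of $(Z,\tau,F)$ unchanged. The inequalities in (11) pass to the limit by Fatou's lemma. The identity passes to the limit because its integrand is bounded in $L^2$. We work with this limit from now on.

**Step 2: a bound on the criterion.** For large $N$, $\tau W=D-V^{1/2}Z$ has a finite fourth moment. Taking $t=0$ in (11) gives
$$E(M)=1+E(\operatorname{tr}V)+E|W|^2.$$
Jensen's inequality gives $E(\operatorname{tr}V)\ge p/N$. Also $E(\tau^4)=1+2/(N-p)$. Hence
$$\mathcal R\ge E(\tau^4)\{(EM)^2+\mathrm{var}(M)\}\ge1+\frac{2(p+1)}N+2E|W|^2+\mathrm{var}(M).\tag{12}$$

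Put $W_N=N^{2/3}W$ and $H_N=N^{2/3}(M-EM)$. Suppose that $N^{4/3}\{\mathcal R-1-2(p+1)/N\}\to K<\infty$ along a subsequence. By (12), $(W_N,H_N)$ is bounded in $L^2$. Along a further subsequence it converges in law to a pair $(W_\infty,H_\infty)$ with $2E|W_\infty|^2+E(H_\infty^2)\le K$. By the Lemma, it suffices to show that this pair satisfies (10).

**Step 3: validity at high frequencies.** Fix $u$ and take $t=N^{2/3}u$. For fixed $V$ and $x\in\mathbb R^p$,
$$E_Z\{|V^{1/2}Z+x|^2e^{\mathrm it'V^{1/2}Z}\}=e^{-t'Vt/2}\{\operatorname{tr}V+|x|^2+2\mathrm ix'Vt-|Vt|^2\}.$$
Integrate out $Z$ in (11) and multiply by $e^{|t|^2/(2N)}$. This gives
$$E\Big[\Lambda e^{\mathrm i\tau u'W_N}\big\{\tau^2M-1-\operatorname{tr}V-\tau^2|W|^2-2\mathrm i\tau W'Vt+|Vt|^2\big\}\Big]=0,\tag{13}$$
where $\Lambda=\exp\{N^{1/3}u'(I-\hat\Sigma^{-1})u/2\}$.

We have $\log\Lambda=O_*(N^{-1/6})$ and $I-\hat\Sigma^{-1}\preceq\hat\Sigma-I$. Since $f$ is bounded, Hoeffding's lemma and inequality give
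$$E(\Lambda^k)\le\exp(Ck^2N^{-1/3}),\qquad P(\Lambda>2)\le\exp(-N^{1/3}/C).$$
In particular, $\Lambda\to1$ in every $L^k$.

Write $\tau^2M-1=N^{-2/3}\tau^2H_N+\tau^2(EM-1)+(\tau^2-1)$. The following terms contribute $O(1/N)$ to (13).

* The terms $\tau^2(EM-1)$ and $\operatorname{tr}V$ are $O_*(1/N)$.
* We have $|W'Vt|\le N^{-1}|W_N|\,|\hat\Sigma^{-1}u|$, and Hölder's inequality applies.
* The term $\tau^2|W|^2$ contributes at most $2E|W|^2=O(N^{-4/3})$ on $\{\Lambda\le2\}$. On $\{\Lambda>2\}$ it contributes less than any power of $1/N$, because $\tau^2|W|^2=|D-V^{1/2}Z|^2$ is bounded in $L^2$.
* The variable $\tau^2-1$ has mean zero and is independent of $(\Lambda,W_N)$. In its term we may therefore replace $e^{\mathrm i\tau u'W_N}$ by $e^{\mathrm i\tau u'W_N}-e^{\mathrm iu'W_N}$. The contribution is then at most $|u|\,E(\Lambda|W_N|)\,E(|\tau-1||\tau^2-1|)=O(1/N)$.

Two terms remain. We have $N^{2/3}|Vt|^2=|\hat\Sigma^{-1}u|^2\to|u|^2$ in every $L^k$. Also $\Lambda$, $\tau$ and $e^{\mathrm i(\tau-1)u'W_N}$ tend to $1$ in every $L^k$. Multiplying (13) by $N^{2/3}$ therefore gives
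$$E\{(H_N+|u|^2)e^{\mathrm iu'W_N}\}\to0.$$
Since $H_N$ is bounded in $L^2$, the limit pair satisfies (10). Thus $K\ge K_p$. $\square$

## Appendix C: Proof of Proposition 2

For $q=\mathcal N(0,\omega I)$ we have $\Phi(q)=2p\omega+2p/\omega^2$. The choice $\omega=2^{1/3}$ gives the upper bound.

For a regular $q$, let $W\sim q$ and $H=\Delta q(W)/q(W)$. Integration by parts gives
$$E\{Hg(W)\}=E\{\Delta g(W)\}\tag{14}$$
for every smooth $g$ that, with its first two derivatives, has polynomial growth. Put $\mu=E|W|^2$ and $g(w)=\sqrt{|w|^2+2\mu}-\sqrt{2\mu}$. Then $0\le g(w)\le|w|$, and
$$\Delta g(w)=(p-1)(|w|^2+2\mu)^{-1/2}+2\mu(|w|^2+2\mu)^{-3/2}$$
is convex in $|w|^2$. The inequalities of Cauchy–Schwarz and Jensen turn (14) into $\sqrt{\mu E(H^2)}\ge(p-1/3)/\sqrt{3\mu}$. Hence
$$\Phi(q)=\mu+\mu+E(H^2)\ge3\{\mu^2E(H^2)\}^{1/3}\ge(3p-1)^{2/3}.$$

For the limit, put $U=|W|^2/p^{2/3}$ and $\check H=H/p^{1/3}$. Then $\Phi(q)/p^{2/3}=2E(U)+E(\check H^2)$. For radial functions, (14) reads
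$$E\{\check Hg(U)\}=2E\{g'(U)\}+\frac4pE\{Ug''(U)\},\qquad g\in C_c^\infty(\mathbb R).\tag{15}$$
We also use the Dirichlet problem for the operator $-16\,d^2/du^2+2u$ on $(0,\infty)$. The function $\mathrm{Ai}(u/2-z_1)$ is a positive eigenfunction with eigenvalue $4z_1$. It is therefore the ground state, and
$$\min\Big\{\int_0^\infty(2u\varphi^2+16\varphi'^2)\,du:\ \varphi(0)=0,\ \int_0^\infty\varphi^2\,du=1\Big\}=4z_1.\tag{16}$$

*Lower limit.* Suppose that $\Phi(q_p)/p^{2/3}\to K<\infty$ along a subsequence. Take a weak limit of $(U,\check H)$, and denote it by the same letters. It satisfies $U\ge0$, $2E(U)+E(\check H^2)\le K$ and, by (15), $E\{\check Hg(U)\}=2E\{g'(U)\}$. Thus
$$\sup_{g\in C^1_c(\mathbb R)}\frac{\{Eg'(U)\}^2}{Eg(U)^2}\le\frac{E(\check H^2)}4.$$
When this supremum is finite, $U$ has an absolutely continuous density $r$ on $\mathbb R$, and the supremum equals $\int r'^2/r$ (Huber, 1981, Theorem 4.2). Then $\varphi=\sqrt r$ vanishes at zero and $16\int\varphi'^2\le E(\check H^2)$. By (16), $K\ge4z_1$.

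*Upper limit.* The minimum in (16) is approached by normalized functions of the form $\varphi(u)=\chi(u)^2\mathrm{Ai}(u/2-z_1)$ with $\chi\in C_c^\infty(0,\infty)$. For $r=\varphi^2$, both $r'^2/r$ and $r''^2/r$ are bounded on $\{r>0\}$. Let $U$ have density $r$, let $\Theta$ be an independent uniform unit vector, and put
$$W=p^{1/3}\sqrt U\,\Theta,\qquad H=p^{1/3}\,\frac{-2r'(u)+(4/p)\{ur(u)\}''}{r(u)}\bigg|_{u=U}.$$
Integration by parts gives (15). Averaging a test function over the orthogonal group then gives (14), and hence (10). The Lemma yields
$$\limsup_{p\to\infty}K_p/p^{2/3}\le2\int ur+4\int r'^2/r=\int(2u\varphi^2+16\varphi'^2).$$
Together with (16), this completes the proof. $\square$

## Appendix D: Proof of Proposition 3(a)

We combine the van Trees argument (Gill and Levit, 1995) with the orthogonality implied by (1). Under $P$, let $\xi\in\mathbb R^{p+1}$ stack $\Sigma^{-1/2}f\epsilon$ and $\epsilon^2-\sigma^2$. Its covariance matrix has an upper left block of trace $\kappa$, off-diagonal block $c$ and last entry $v$.

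Truncate the coordinates of $\xi$ at $\pm L$ and center them. Let the vector $h$ list an orthonormal basis of their span in $L^2(P)$, and put $G=E_P(\xi h')$. Then $GG'$ is the covariance matrix of the projection of $\xi$ on this span. Hence $GG'\to\mathrm{cov}(\xi)$ as $L\to\infty$.

Fix $L$ large and let $dP_\theta=(1+\theta'h)\,dP$. Give $\theta$ a prior density $\pi$ under which $N^{1/4}\theta$ has a fixed smooth, compactly supported density with finite Fisher information. Since $h$ is bounded, $P_\theta\in\mathcal U_\delta(P)$ on the support of $\pi$ for large $N$. Expectations without a subscript now include the prior. Define
$$S=\nabla_\theta\log\Big\{\pi(\theta)\prod_{i=1}^N(1+\theta'h_i)\Big\},\qquad Y=\begin{pmatrix}Y_1\\Y_2\end{pmatrix}=\begin{pmatrix}\Sigma^{1/2}(B-\beta_\theta)\\T-R_\theta(B)\end{pmatrix}.$$
The information of the prior is $O(\sqrt N)$, so $E(SS')=N\{I+o(1)\}$.

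By (2), the supremum in part (a) is at least
$$\{1-o(1)\}\,N\{2\sigma^2E|Y_1|^2+E(Y_2^2)\}.$$
Assume that the lower limit in (a) is finite. Pass to a subsequence that attains it and along which $NE(YY')$ converges to a matrix $\Psi$. Since $Y_1$ is a function of $(\theta,B)$, validity gives $E(Y_1Y_2)=0$. Thus $\Psi$ is block diagonal.

Integration by parts in $\theta$ gives $E(YS')=-E(\partial Y/\partial\theta')$. This is justified because, for fixed $N$, the likelihood ratios and their derivatives are bounded, and $T$ and $|B|^2$ are square integrable under $P$. We have
$$\frac{\partial\beta_\theta}{\partial\theta'}=\Sigma_\theta^{-1}E_P\{f(y-f'\beta_\theta)h'\},\qquad\frac{\partial R_\theta(b)}{\partial\theta'}=E_P\{(y-f'b)^2h'\}.$$
The second expression is a quadratic polynomial in $b$, and $E|B-\beta|^2\to0$. Hence $E(YS')\to G$. The matrix Cauchy–Schwarz inequality now gives $\Psi\succeq GG'$.

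Let $\kappa_L$, $c_L$ and $v_L$ be the analogues of $\kappa$, $c$ and $v$ for $GG'$. Then
$$\Psi-GG'=\begin{pmatrix}\Xi&-c_L\\-c_L'&z\end{pmatrix}\succeq0$$
for some $\Xi$ and $z$. Summing the $2\times2$ principal minors that contain $z$ gives $z\operatorname{tr}\Xi\ge|c_L|^2$. The lower limit is therefore at least
$$2\sigma^2(\kappa_L+\operatorname{tr}\Xi)+v_L+z\ \ge\ 2\sigma^2\kappa_L+v_L+2\sqrt{2\sigma^2}\,|c_L|.$$
Let $L\to\infty$. $\square$

## Appendix E: Proofs of Proposition 4 and the Upper Bounds

**Validity.** Let $\mathcal D$ denote the whole dataset. Given $\mathcal D$ and $j=i$, the vector $B$ has density $q\{A^{-1}(b-\hat\beta_{-i})\}/\det A$. Bayes' rule gives $P(j=i\mid\mathcal D,B)=\omega_i$, so
$$T=E\{(y_j-f_j'B)^2\mid\mathcal D,B\}.$$
Given $j=i$, row $i$ has law $P$ and is independent of $B$. Therefore
$$E(T\mid B)=E\{(y_j-f_j'B)^2\mid B\}=R_P(B).$$
The losses are nonnegative, so no moment condition is needed. This proves Proposition 4.

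**A decomposition of the criterion.** Let $q$ be regular. Since $W$ has mean zero, the formula for $T$ above gives $E(T\mid\mathcal D)=\mathrm{CV}+\zeta$, where
$$\mathrm{CV}=\frac1n\sum_{i=1}^n(y_i-f_i'\hat\beta_{-i})^2,\qquad\zeta=E(W'A\hat\Sigma AW\mid\mathcal D).$$
Here and below, hats and bars refer to the $n$ rows outside the pilot sample.

By (9), $E(\mathrm{CV})=E\{R_P(\hat\beta_{-1})\}=\sigma^2+\kappa/n+O(n^{-3/2})$ and $\mathrm{CV}=\overline{\epsilon^2}+O_*(1/n)$. The latter gives $\mathrm{var}(\mathrm{CV})=v/n+O(n^{-3/2})$. Since $1/n=1/N+O(N^{-3/2})$,
$$E(\mathrm{CV}^2)=\sigma^4+\frac{2\sigma^2\kappa+v}N+O(N^{-3/2}).\tag{17}$$
Because $\overline{\epsilon^2}$ is a function of $\mathcal D$, we have $E\{\mathrm{var}(T\mid\mathcal D)\}\le E(T-\overline{\epsilon^2})^2$. Hence
$$E(T^2)\le E(\mathrm{CV}^2)+E(2\,\mathrm{CV}\,\zeta+\zeta^2)+E(T-\overline{\epsilon^2})^2.\tag{18}$$

**An expansion of $T$.** Suppose that $A=O_*(\rho)$ and $A^{-1}/n=O_*(\eta)$, with $\rho,\eta\in[n^{-1/2},n^{-1/4}]$. Put $g_i=\epsilon_i^2-\sigma^2$, so that $E(\psi g)=a$, and let $\Gamma=E(\psi\psi'g)$. Write $q_1=\nabla q/q$ and $q_2=\nabla^2q/q$, where $\nabla^2q$ is the Hessian. These two functions and their first derivatives have polynomial growth. We claim that
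$$\begin{aligned}T-\overline{\epsilon^2}={}&\frac1nq_1(W)'A^{-1}a+\frac1{2n^2}\operatorname{tr}\{q_2(W)A^{-1}\Gamma A^{-1}\}\\&+O_*(\eta^3+|a|\eta^2+\rho\eta+\rho^2).\end{aligned}\tag{19}$$

Let $u_i=A^{-1}(\hat\beta-\hat\beta_{-i})$. By (9), $u_i=A^{-1}\psi_i/n+O_*(\eta n^{-1/2})$. With $W^*=W-u_j$, the weights in (6) are proportional to $r_i=q(W^*+u_i)/q(W^*)$.

Consider the event that $(1+|W|)^{C_q}\max_i|u_i|\le1$. By Markov's inequality, its complement has probability $O(n\eta^k)$ for every $k$. Since $0\le T\le\sum_i(y_i-f_i'B)^2$, all explicit terms in (19) are $O_*(n)$. By Hölder's inequality, we may therefore work on this event.

On the event, regularity of $q$ keeps $q(\cdot)/q(W^*)$ between two positive constants along the segment from $W^*$ to $W^*+u_i$. Thus $\bar r$ is bounded away from zero, and Taylor's theorem gives
$$r_i=1+q_1(W^*)'u_i+\tfrac12u_i'q_2(W^*)u_i+O_*(\eta^3).$$
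Averaging this against $1$, $f_i\epsilon_i$ and $g_i$ gives $\bar r=1+O_*(\eta^2)$, $\overline{rf\epsilon}=O_*(\eta)$ and
$$\overline{rg}=\bar g+\frac1nq_1(W^*)'A^{-1}a+\frac1{2n^2}\operatorname{tr}\{q_2(W^*)A^{-1}\Gamma A^{-1}\}+O_*(\eta n^{-1/2}+\eta^3).$$
In particular, $\overline{rg}=O_*(\eta)$. Replacing $W^*$ by $W$ in the last display adds an error $O_*(|a|\eta^2+\eta^3)$. Finally, $B-\beta=O_*(\rho)$ and
$$T-\sigma^2=\frac{\overline{rg}-2(B-\beta)'\,\overline{rf\epsilon}+\overline{r\{f'(B-\beta)\}^2}}{\bar r}.$$
These estimates prove (19).

By Appendix A, the pilot estimates of $\Sigma$, $\sigma^2$, $a$ and $\lambda^2$ have errors $O_*(N^{-1/4})$. We use this in both remaining steps.

**The upper bound in Proposition 1.** Use (7). Replacing each $y_i$ by $f_i'\beta+\sigma y_i$ changes $(B,T)$ almost surely into $(\beta+\sigma B,\sigma^2T)$. It therefore suffices to take $\beta=0$ and $\sigma=1$. Then $\kappa=p$, $v=2$, $a=0$ and $\Gamma=2\Sigma^{-1}$.

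The chi-squared law of the pilot residual sum of squares gives $1/\tilde\sigma=O_*(1)$. Thus (19) applies with $\rho=n^{-1/2}$ and $\eta=n^{-1/3}$. Since $A^{-1}\Gamma A^{-1}/(2n^2)=N^{-2/3}\{I+O_*(N^{-1/4})\}$, we obtain
$$T-\overline{\epsilon^2}=N^{-2/3}\frac{\Delta q(W)}{q(W)}+O_*(N^{-5/6}).$$
Also $\zeta=N^{-4/3}\{E|W|^2+O_*(N^{-1/4})\}$. By (17) and (18),
$$E(T^2)\le1+\frac{2(p+1)}N+\frac{\Phi(q)+o(1)}{N^{4/3}}.$$
Taking the infimum over regular $q$ completes the proof of Proposition 1.

**Proposition 3(b).** Use (8). All quantities now refer to the sampling distribution $Q$, and all estimates are uniform in $Q$. We have $N\zeta=\operatorname{tr}(\hat\Sigma\Omega)=O_*(\log N)$ and $2\,\mathrm{CV}\,\tilde a'\hat\Sigma\tilde a=\tilde\lambda^2+O_*(N^{-1/4})$. Consequently,
$$NE(2\,\mathrm{CV}\,\zeta+\zeta^2)\le E(\tilde\lambda)+o(1)\le\lambda+o(1).$$

Next apply (19) with $\rho=\eta=n^{-1/2}\log N$ and $q_1(w)=-w$. This gives
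$$T-\overline{\epsilon^2}=-\frac{\sqrt N}{n}W'\Omega^{-1/2}a+O_*(N^{-1}\log^2N).$$
By (8), $\tilde a'\Omega^{-1}\tilde a\le\tilde\lambda+\delta_N$, so
$$|\Omega^{-1/2}a|\le(\tilde\lambda+\delta_N)^{1/2}+\delta_N^{-1/2}|a-\tilde a|.$$
Since $W$ is standard normal and independent of $\Omega$, it follows that $NE(T-\overline{\epsilon^2})^2\le\lambda+o(1)$. Now (17) and (18) give
$$N\{E(T^2)-\sigma^4\}\le2\sigma^2\kappa+v+2\lambda+o(1)=\mathcal C(Q)+o(1).\qquad\square$$
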